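# The Limits of Author-Assisted Best Paper Selection for I.I.D. Paper Qualities

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Su, Collina, Deng and Su proposed recommending best papers through the Isotonic Mechanism, and showed by simulation that authors' rankings lead to better winners. We determine how much further such gains can go. We assume one award, $N$ papers with i.i.d. qualities, i.i.d. log-concave review noise, and a bounded number of authors per paper.

The following bounds hold on every coauthorship network, for every nonnegative nondecreasing measure of the winner's quality. A suitably tuned truthful mechanism that asks for at most one nomination per author is within a factor $O(\log N)$ of every rule that sees all reviews and all true rankings. It is within $O(\log N/\log\log N)$ of every mechanism that asks for exact scores, provided the authors of a paper cannot all profit from misreporting it. Examples show that both orders are attained. When all authors submit equally many papers, the same upper bounds hold for the Blind protocol of Wen et al.

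For Gaussian qualities and noise, the optimal normalized quality of the winner tends to $\max\{\rho,\sqrt\alpha\}$. Here $\rho$ is the correlation between review and quality, and the most prolific author has $N^{\alpha+o(1)}$ papers. To first order, it is then optimal either to ignore the authors or to ignore the reviews.

## 1 Introduction

A large machine learning conference must pick its best paper from thousands of candidates, each with a few noisy reviews. Authors know things that the reviews miss, and the Isotonic Mechanism [2] extracts some of this knowledge. An author ranks her submissions, and their review scores are replaced by the least-squares fit consistent with her ranking.

Wen et al. [1] adapted the mechanism to best paper awards. They proved that a single author with a quota of one nomination is truthful for every nondecreasing utility. Their evidence that the procedure selects better papers comes from simulations, and they ask for protocols that make fuller use of the rankings.

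We ask how much room there is for such protocols, under two assumptions.

**Assumption 1.** The true scores $R_1,\dots,R_N$ are i.i.d. from a continuous prior.

**Assumption 2.** The reviews are $y_p=R_p+\epsilon_p$. The noise terms are i.i.d., independent of the true scores, and have a positive log-concave density.

Let $W$ be the winning paper. The *value* of a selection procedure is $\mathbb E\,v(R_W)$, where $v\ge0$ is a fixed nondecreasing function, integrable under the prior. The main example is the probability that the winner reaches a high standard of quality. We make two contributions.

**Bounding the room for improvement.** For bounded team sizes, one nomination per author captures the value of all the rankings up to a logarithmic factor. The logarithm is necessary, because overlapping rankings can be chained together.

**A phase transition in large conferences.** In the Gaussian case, authors' information has no first-order value until some author writes about $N^{\rho^2}$ papers. Beyond that point, the reviews have none.

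### 1.1 Best Paper Selection Procedures

The *greedy partition* [1, 4] repeatedly takes the author with the most unassigned papers and makes those papers a block, which she owns. We compare four kinds of procedure.

**Blind protocol [1].** Run isotonic regression within each block. Among the papers ranked in the top $k$ by at least one of their authors, select the one with the highest adjusted score. We allow any quota $k\ge1$ and any tie-breaking. As in the simulations of [1], we evaluate it on true rankings.

**Nomination mechanisms.** Each block has a bar in $[-\infty,\infty]$, fixed in advance, and its owner nominates one of its papers. The blocks are scanned in greedy order, and the first nominee whose review reaches its bar wins. If there is none, a fixed default paper wins.

**Ranking rules.** These are arbitrary, possibly randomized, functions of the network, all reviews and all authors' true rankings. They face no incentive constraint, and they include every protocol for the Informed Case of [1].

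**Coauthor-proof mechanisms.** These receive a reported score for every paper, together with the reviews. We require only that the authors of a paper $p$ cannot all strictly gain in expectation by jointly reporting some function of $R_p$ in place of $R_p$, when all other scores are reported truthfully. For sole-authored papers, the revelation principle shows that this covers every Bayes–Nash equilibrium of every mechanism, whatever its messages.

### 1.2 Summary of the Bounds

Let $n$ be the largest number of papers by one author, and let $B$ be the number of greedy blocks. The *imbalance* of the network is $\kappa=Bn/N\ge1$. If each paper has at most $r$ authors and all authors have equally many papers, then $\kappa\le r$.

| Improvement over | by a ranking rule | by a coauthor-proof mechanism |
|---|---|---|
| Best nomination mechanism | $O(\log N)$ | $O(\log N/\log\log N)$ |
| Blind protocol | $O(\kappa\log N)$ | $O(\kappa\log N/\log\log N)$ |

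*Table 1. Largest possible ratios of values under Assumptions 1 and 2, for bounded $r$. Section 3 attains each entry, the last one at $\kappa=1$.*

## 2 Theoretical Results

We first fix the model, then prove three lemmas, and then derive the bounds of Table 1. Assumptions 1 and 2 hold throughout this section. The letter $C$ denotes an absolute constant that may change from line to line.

### 2.1 Modeling Framework

**Network.** There are $N\ge16$ papers, each with between $1$ and $r$ authors. Author $j$ has a nonempty portfolio $I_j$ of papers. Two papers are *neighbors* if they share an author. Let $n_p$ be the size of the largest portfolio containing $p$, and let $b_p$ be the size of its greedy block.

**Authors.** An author knows the true scores of her papers and reports before the reviews are drawn. Her payoff is the probability that one of her papers wins.

**Incentives under nomination.** An author owns at most one block. If the scan reaches her block and her nominee passes, she wins. If her nominee fails, the rest of the scan does not depend on her choice. Nominating the best paper of the block is therefore a dominant strategy. A misreport of $R_p$ can only change the nominee of $p$'s block, whose owner is an author of $p$. Hence nomination mechanisms are also coauthor-proof.

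**Benchmarks.** Let $V$ be the supremum of the values of nomination mechanisms, and let $V_{\rm Blind}$ be the value of the Blind protocol.

### 2.2 Preliminaries and Technical Background

Write $R_p=Q(u_p)$, where $Q$ is nonincreasing and the *quantile* $u_p$ is uniform on $(0,1)$. Small quantiles are good. We abbreviate $v(Q(u))$ to $v(u)$.

Let $f(y\mid u)$ be the density of a review. Log-concavity gives the monotone likelihood ratio property
$$f(y\mid u)\,f(y'\mid u')\le f(y'\mid u)\,f(y\mid u')\qquad(u\le u',\ y\le y').\tag{1}$$
Consequently, $\mathbb P(y\ge z\mid u)$ is nonincreasing in $u$. Also, the posterior mean of a nonincreasing function of $u$ is nondecreasing in $y$.

Put $K=\lceil\log_2n\rceil$ and
$$\theta_h=\frac1{8r2^h}\quad(0\le h\le K),\qquad \theta_*=\theta_K\in\Big[\frac1{16rn},\frac1{8rn}\Big].$$
Let $v_*(u)=v(u)\mathbf 1\{u\le\theta_*\}$, so that $v\le v_*+v(\theta_*)$. For a single paper with quantile $u$ and review $y$, and for $\lambda\ge0$, define
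$$w(z)=\mathbb E[v_*(u);\,y\ge z],\qquad A(\theta,z)=\mathbb P(u\le\theta,\ y\ge z),$$
$$m_\theta(y)=\mathbb E[v_*(u)\mid y,\ u\le\theta],\qquad \Gamma(\theta,\lambda)=\sup_{z\in[-\infty,\infty]}\big[w(z)-\lambda A(\theta,z)\big].$$
The function $\Gamma$ is nonnegative and nonincreasing in $\theta$. For $c\ge1$, monotonicity of $\mathbb P(y\ge z\mid u)$ gives
$$A(\theta/c,z)\ge A(\theta,z)/c,\qquad \Gamma(\theta/c,c\lambda)\le\Gamma(\theta,\lambda).\tag{2}$$
Since $m_\theta$ is nondecreasing,
$$\mathbb E\big[(m_\theta(y)-\lambda)_+\mid u\le\theta\big]=\Gamma(\theta,\lambda)/\theta\qquad(\theta\ge\theta_*).\tag{3}$$

Let $(u^\circ,y^\circ)$ be the quantile and review of the best of $b\le n$ papers. The density $b(1-u)^{b-1}$ of $u^\circ$ is at most $b$ everywhere, and at least $b/e$ on $(0,1/b)$. Hence, for $s\ge b$,
$$\tfrac be A(1/b,z)\le\mathbb P(y^\circ\ge z)\le sA(1/s,z),\qquad \tfrac be w(z)\le\mathbb E[v_*(u^\circ);\,y^\circ\ge z]\le b\,w(z).\tag{4}$$

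A nomination mechanism can always select the default paper. It can also always select the nominee of the first block, which has size $n$. These two choices give
$$\mathbb E\,v(u)\le V,\qquad v(\theta_*)\le16erV.\tag{5}$$

The first lemma bounds a sum over all papers by the value of nomination.

**Lemma 1.** For every $c\ge1$,
$$\sum_p\Gamma\Big(\frac1{cn_p},\,8ercV\Big)\le8eV.$$

*Proof.* Give block $i$, of size $s_i$, an arbitrary bar $z_i$. Put $X=\sum_is_iA(1/s_i,z_i)$. Keep each bar independently with probability $\eta=1/(2+2X)$, and otherwise raise it to $+\infty$.

By (4) and a union bound, the scan reaches any given block with probability at least $1-\eta X\ge1/2$. This event is independent of that block's bar, scores and reviews. Therefore
$$V\ge\frac\eta{2e}\sum_is_iw(z_i),\qquad\text{that is,}\qquad \sum_is_i\big[w(z_i)-4eV A(1/s_i,z_i)\big]\le4eV.$$
Optimizing the bars gives
$$\sum_p\Gamma(1/b_p,4eV)\le4eV.\tag{6}$$

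For $s>0$, let $P_s=\{p:n_p\ge s\}$. This is the union of the portfolios of size at least $s$, and there are at most $r|P_s|/s$ such portfolios. Once the greedy algorithm has formed all its blocks of size at least $s/(2r)$, every author has fewer than $s/(2r)$ unassigned papers. So at least half of $P_s$ lies in those blocks:
$$\#\{p:n_p\ge s\}\le2\,\#\{p:2rb_p\ge s\}.$$
Thus $\sum_pg(n_p)\le2\sum_pg(2rb_p)$ for every nonnegative nondecreasing $g$. Take $g(s)=\Gamma(1/(cs),8ercV)$. By (2), $g(2rb_p)\le\Gamma(1/b_p,4eV)$, and (6) completes the proof. ∎

The second lemma limits what can be learned from the order of a small group.

**Lemma 2.** Let $b$ papers have independent quantiles, uniform on $(0,\theta)$. Given their reviews and their relative order, the conditional mean of each $v_*(u_i)$ is at most $b\,m_\theta(\bar y)$, where $\bar y$ is the largest of the reviews.

*Proof.* Relabel the papers so that $u_1<\dots<u_b$. Let $\mu$ be the law of the order statistics of $b$ independent draws from the density proportional to $f(\bar y\mid u)$ on $(0,\theta)$. The posterior has density, relative to $\mu$, proportional to
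$$\prod_i\frac{f(y_i\mid u_i)}{f(\bar y\mid u_i)}.$$
By (1), this product is nondecreasing in every $u_i$, whereas $v_*(u_i)$ is nonincreasing. Order statistics are nondecreasing functions of the independent draws.

Harris's inequality [10] says that a nondecreasing and a nonincreasing function of independent real variables have nonpositive covariance. The posterior mean is therefore at most $\mathbb E_\mu v_*(u_i)$, which is at most $\mathbb E_\mu\sum_lv_*(u_l)=b\,m_\theta(\bar y)$. ∎

We use two standard facts about isotonic regression of $y_1,\dots,y_b$, listed from best paper to worst [13]. First, the top adjusted score is $T=\max_i(y_1+\dots+y_i)/i$. Second, if $y_1$ exceeds the top adjusted score of $y_2,\dots,y_b$, then $y_1$ is unchanged and the rest are fitted separately.

**Lemma 3.** Under the true ranking, $\mathbb P(T\ge z\mid R)\le e\,\mathbb P(y_1\ge z\mid R)$ for every real $z$.

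*Proof.* Put $t=z-R_1$. The event $T\ge z$ implies the event $E$ that some average $(\epsilon_1+\dots+\epsilon_i)/i$ is at least $t$. These averages form a reverse martingale, so Doob's maximal inequality gives $\mathbb E[\epsilon_1\mid E]\ge t$.

Choose $s$ with $\mathbb P(\epsilon_1\ge s)=\mathbb P(E)$. Then $\mathbb E[\epsilon_1\mid\epsilon_1\ge s]\ge\mathbb E[\epsilon_1\mid E]\ge t$. The law of $\epsilon_1$ given $\epsilon_1\ge s$ is log-concave. A log-concave variable is at least its mean with probability at least $1/e$ (Grünbaum's inequality, see [11]). Thus $\mathbb P(\epsilon_1\ge t)\ge\mathbb P(E)/e$. ∎

### 2.3 Main Theoretical Guarantees

The rankings define a partial order that can extend across the whole conference. To control it, we give the rule additional information. We reveal the scores of weaker papers, in stages, until the remaining papers fall into small independent groups.

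**Theorem 4 (Ranking rules).** Under Assumptions 1 and 2, on every network with at most $r$ authors per paper, every ranking rule has value at most $Cr^2(\log N)\,V$.

*Proof.* Call $h(p)=\lceil\log_2n_p\rceil$ the *class* of $p$. A paper of class at most $h$ has fewer than $r2^h$ neighbors.

**Step 1: Revealing scores.** Initially all papers are open. At stage $h=0,\dots,K$, do the following.

1. Reveal $u_p$ for every open paper with $u_p>\theta_h$, and close that paper.
2. Find the connected components of the remaining open papers. Declare each component whose papers all have class at most $h$ a *cluster of level $h$*, and close it.

No paper is open after stage $K$. All that the process learns about a paper in a level-$h$ cluster is that $u_p\le\theta_h$. So, given the transcript of the process, the unrevealed quantiles are independent and uniform on their respective intervals $(0,\theta_h)$.

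Every neighbor of a level-$h$ cluster that lies outside it has been revealed, with quantile above $\theta_h$. The transcript and the orders within the clusters therefore determine every author's ranking. We give all of this information to the rule.

**Step 2: Clusters are small.** Let $L=1+\lceil3\log_2N\rceil$, and let $E$ be the event that some cluster has at least $L$ papers. There are at most $N(4r2^h)^{L-1}$ connected sets of $L$ papers of class at most $h$. To see this, choose a root, one of at most $4^{L-1}$ rooted plane trees, and an embedding of that tree. For every $p$, it follows that
$$\mathbb P(E\mid u_p)\le\sum_{h=0}^KN(4r2^h\theta_h)^{L-1}\le N^2\,2^{-(L-1)}\le1/N.$$
By (5), $\mathbb E[v_*(u_W);E]\le\sum_p\mathbb E[v(u_p);E]\le V$.

Outside $E$, Lemma 2 bounds the posterior mean of $v_*(u_W)$ by $L$ times the largest $m_{\theta_h}(y_p)$ over clustered papers $p$, where $h$ is the level of $p$'s cluster. Revealed papers have $v_*=0$. Let $Z_h$ be the number of papers in level-$h$ clusters. Using $\max_ix_i\le\lambda+\sum_i(x_i-\lambda)_+$ and (3), we get for every $\lambda\ge0$
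$$\mathbb E\,v_*(u_W)\le V+L\Big(\lambda+\sum_h\frac{\mathbb EZ_h}{\theta_h}\,\Gamma(\theta_h,\lambda)\Big).\tag{7}$$

**Step 3: Counting clustered papers.** A paper of class $h$ is counted by $Z_h$ with probability at most $\theta_h$.

Suppose instead that $Z_h$ counts a paper $p$ of class below $h$. Then $p$ was still open after stage $h-1$, so its component at that stage contained a paper of class at least $h$. Taking the nearest such paper $q$ gives a self-avoiding path $q,p_1,\dots,p_l=p$. All quantiles on this path are at most $\theta_{h-1}$, and every $p_i$ has class at most $h-1$.

Let $D_h(q)$ be the sum of $|I_j|$ over the authors $j$ of $q$ with $|I_j|\le2^h$. The first step of the path has at most $D_{h-1}(q)$ choices, and each later step has at most $r2^{h-1}=1/(8\theta_{h-1})$. The expected number of such paths from $q$ is thus at most $\frac87\theta_{h-1}^2D_{h-1}(q)$. Since $\theta_{h-1}=2\theta_h$,
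$$\frac{\mathbb EZ_h}{\theta_h}\le\#\{q:h(q)=h\}+\frac{16}7\sum_{q:\,h(q)\ge h}\theta_{h-1}D_{h-1}(q),$$
where the second term is absent for $h=0$.

Summing a geometric series for each of the at most $r$ authors of $q$ gives $\sum_h\theta_hD_h(q)\le1/4$. Moreover, $\theta_h\ge1/(16rn_q)$ whenever $h\le h(q)$. Hence
$$\sum_h\frac{\mathbb EZ_h}{\theta_h}\,\Gamma(\theta_h,\lambda)\le2\sum_q\Gamma\Big(\frac1{16rn_q},\lambda\Big).$$
Take $\lambda=128er^2V$. Lemma 1 with $c=16r$ bounds the right side by $16eV$. By (5) and (7), the value of the rule is at most
$$16erV+V+L(128er^2+16e)V.\qquad∎$$

Exact scores would reveal the best paper outright, so the next bound must come from incentives. The idea is that the authors of any fairly good paper can claim that it is outstanding.

**Theorem 5 (Coauthor-proof mechanisms).** Under Assumptions 1 and 2, on every network with at most $r$ authors per paper, every coauthor-proof mechanism has value at most $Cr^2\frac{\log N}{\log\log N}\,V$.

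*Proof.* Every value is at most $N\,\mathbb Ev(u)\le NV$, so we may assume $r\le N$.

**Step 1: The incentive constraint.** Fix a paper $p$. Put $\theta=1/n_p$ and $\bar f(y)=\int_0^\theta f(y\mid u)\,du$. Under truthful reporting, let
$$x_p=\mathbb P(u_p\le\theta,\ W\text{ is }p\text{ or a neighbor of }p).$$
Let $\phi_t(y)$ be the probability that $p$ wins when its reported score is $Q(t)$ and its review is $y$. This averages over all other papers, which are independent of $p$.

Suppose the authors of $p$ report $Q(t)$ whenever $u_p\le\theta$. On that event, each of them previously collected a payoff of at most $x_p$, and now collects at least $\int\phi_t\bar f$. Nothing changes on the complement. Coauthor-proofness gives
$$\int\phi_t(y)\bar f(y)\,dy\le x_p\qquad\text{for all }t.\tag{8}$$

**Step 2: Reduction to a bar.** Choose $z=z_p$ with $A(\theta,z)=x_p$. We claim that, for all $t\le\theta$,
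$$\mathbb P(u_p\le t,\ W=p)\le3\,\mathbb P(u_p\le t,\ y_p\ge z).\tag{9}$$
This is trivial if $x_p\in\{0,\theta\}$, so let $z$ be finite. Put $\beta=\mathbb P(u_p\le t\mid y_p=z,\ u_p\le\theta)$. By (1),
$$\beta x_p\le\mathbb P(u_p\le t,\ y_p\ge z).$$
The left side of (9) is at most $x_p$, which settles the case $\beta\ge1/2$.

Suppose $\beta<1/2$. For $u\le t$ and $y<z$, integrate (1) with $y'=z$ over $u'\in(t,\theta)$. This gives
$$f(y\mid u)\,(1-\beta)\bar f(z)\le f(z\mid u)\,\bar f(y).$$
Together with (8), it yields
$$\mathbb P(u_p\le t,\ y_p<z,\ W=p)=\int_0^t\!\!\int_{y<z}\phi_u(y)f(y\mid u)\,dy\,du\le2x_p\int_0^t\frac{f(z\mid u)}{\bar f(z)}\,du=2\beta x_p.$$
Adding the contribution of $y_p\ge z$ proves (9). Integrating (9) over the level sets of $v_*$ gives $\mathbb E[v_*(u_p);W=p]\le3w(z_p)$.

**Step 3: Summing over papers.** Lemma 1 with $c=1$ gives
$$\sum_pw(z_p)\le8eV+8erV\sum_px_p.$$
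Let $X_j$ count the papers $p\in I_j$ with $u_p\le1/|I_j|$. The winner has at most $r$ authors, so $\sum_px_p\le r\,\mathbb E\max_jX_j$. There are at most $N^2$ authors, and $\mathbb P(X_j\ge i)\le1/i!$. Hence
$$\mathbb E\max_jX_j\le\sum_{i\ge1}\min\{1,N^2/i!\}\le C\frac{\log N}{\log\log N}.$$
The value is at most $v(\theta_*)+3\sum_pw(z_p)$, and (5) completes the proof. ∎

The best bars depend on the prior, the noise and $v$. The Blind protocol uses none of these, yet on balanced networks it does almost as well.

**Theorem 6 (The Blind protocol).** Under Assumptions 1 and 2, for every quota, $V\le Cr\kappa\,V_{\rm Blind}$. Consequently, ranking rules improve on the Blind protocol by a factor of at most $Cr^3\kappa\log N$. Coauthor-proof mechanisms improve on it by a factor of at most $Cr^3\kappa\log N/\log\log N$.

*Proof.* We first show that, for every real $z$,
$$V\le v(\theta_*)+2Nw(z)+4m_{1/n}(z).\tag{10}$$
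Write $m=m_{1/n}(z)$. Since $m_{1/n}$ is nondecreasing, $w(z')\le w(z)+mA(1/n,z')$ for every $z'$.

Consider a nomination mechanism in which block $i$ has size $s_i$ and bar $z_i$, and is reached with probability $\pi_i$. At most one nominee wins, so (4) gives $\sum_i\pi_is_iA(1/n,z_i)\le e$. The nominees therefore contribute at most
$$\sum_i\pi_is_iw(z_i)\le Nw(z)+em$$
to $\mathbb Ev_*(u_W)$. The default paper contributes at most $w(-\infty)\le w(z)+m$. This proves (10).

Now choose $z$ with $A(1/n,z)=1/(4eBn)$. We have $w(z)\ge mA(1/n,z)$. By (2), we also have
$$w(z)\ge v(\theta_*)A(\theta_*,z)\ge\frac{v(\theta_*)A(1/n,z)}{16r}.$$
Since $N\le Bn$, inequality (10) gives $V\le CrBn\,w(z)$.

It remains to show that $V_{\rm Blind}\ge Nw(z)/2$. For a paper $p$, let $E_p$ be the event that both of the following hold:

- Every neighbor of $p$ has quantile above $\theta_*$.
- After $p$ is deleted, every block has top adjusted score below $z$.

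This event is independent of $(u_p,y_p)$. By Lemma 3 and (4),
$$\mathbb P(E_p^c)\le rn\theta_*+eBnA(1/n,z)\le\tfrac18+\tfrac14.$$
Suppose $E_p$ holds, $u_p\le\theta_*$ and $y_p\ge z$. Then all authors of $p$ rank it first, it keeps its raw score, and every other adjusted score is below $z$. So $p$ wins. Summing over $p$ gives $V_{\rm Blind}\ge Nw(z)/2$. ∎

## 3 Examples Attaining the Bounds

Both examples use Gaussian noise and $v(u)=\mathbf 1\{u\le1/N\}$. Thus one paper deserves the award on average, and the value is the probability that the winner deserves it.

**Theorem 7.** There is an absolute constant $c>0$ for which the following instances exist, satisfying Assumptions 1 and 2, with $N$ arbitrarily large.

(a) With $r=2$, some ranking rule has value at least $c(\log N)V$ and at least $c\kappa(\log N)V_{\rm Blind}$. The imbalance $\kappa$ can be at most $3$, or as large as $N^{1/2-o(1)}$.

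(b) With $r=\kappa=1$, some ranking rule is coauthor-proof and has value at least $c\frac{\log N}{\log\log N}\max\{V,V_{\rm Blind}\}$.

### 3.1 Chaining Overlapping Rankings

*Proof of Theorem 7(a).* Let $H=2^d-1$ with $d\ge2$, and let $g$ be an integer with $1\le g\le4^H$. Take $4^H$ complete binary trees with $H$ nodes each, and place $g$ papers at every node. Each internal node has its own author, who wrote the papers at that node and at its two children. Add equally many further papers, each by a new sole author. Then
$$N=2gH4^H,\qquad H\ge\tfrac15\log_2N,\qquad n=3g,\qquad \tfrac32g\le\kappa\le3g.$$

Call a tree a *heap* if each of its authors ranks first a paper from her own node. The rankings show which trees are heaps. In a heap, the root author's first choice is the best of all $gH$ papers in the tree.

By induction, the probability that a tree is a heap is the product of the reciprocals of its subtree sizes, counted in nodes. There are $2^{d-i}$ subtrees of size $2^i-1$, and $\sum_{i=1}^di\,2^{d-i}\le2H$. The probability is therefore at least $4^{-H}$, so some tree is a heap with probability at least $1-1/e$.

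Select the best paper of the first heap, if there is one. The relative order within a tree is independent of its smallest quantile. This rule thus has value at least
$$(1-1/e)\big(1-(1-1/N)^{gH}\big)\ge\frac{gH}{3N}.$$

Let the prior be uniform on $[0,1]$, and send the noise variance to infinity with $N$ fixed. Up to $o(1)$ in total variation, the reviews are then i.i.d. and independent of the true scores. A nominee deserves the award with probability at most $3g/N$. Hence $V\le(3g+1)/N+o(1)$.

Under the Blind protocol, all $N/2$ added papers are eligible. A block can win only if its top adjusted score is at least the review of every added paper outside it. By Lemma 3, this has probability at most $2e/N+o(1)$, given the true scores. The expected number of deserving papers is one, so $V_{\rm Blind}\le2e/N+o(1)$.

Both inequalities follow once the variance is large enough. The choices $g=1$ and $g=4^H$ give the two stated sizes of $\kappa$. ∎

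### 3.2 Counting an Author's Strong Papers

*Proof of Theorem 7(b).* Take $M$ authors with $M$ sole-authored papers each, where $M$ is large, so $N=M^2$. With probability $1/M$ a paper is *strong*, with true score uniform on $[D,D+1/D]$. Otherwise its score is uniform on $[0,1/D]$. The noise is standard Gaussian.

Send $D\to\infty$ with $M$ fixed. Up to $o(1)$ in total variation, each review is then $D\,\mathbf 1\{\text{strong}\}$ plus noise. The reviews identify the strong papers but do not distinguish among them.

Select the author with the most reviews above $D/2$, and give the award to the paper she ranks first. Reports do not affect which author wins, so this rule is coauthor-proof.

Let $i$ be the largest integer with $i^i\le M/e$. It is of order $\log N/\log\log N$. A given author has exactly $i$ strong papers with probability
$$\binom MiM^{-i}(1-1/M)^{M-i}\ge\frac1{e\,i^i}\ge\frac1M.$$
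So some author has at least $i$ strong papers with probability at least $1-1/e$. Each strong paper independently deserves the award with probability $1/M$. For large $D$, the value of the rule is at least $i/(3M)$.

In the limiting model, condition on all nominees' reviews. A nominee deserves the award with probability at most
$$\frac{\mathbb P(u^\circ\le1/M^2)}{\mathbb P(u^\circ\le1/M)}\le\frac2M.$$
Hence $V\le2/M+1/N+o(1)$. The rule that selects the nominee with the highest review likewise has value at most $2/M+o(1)$.

A block wins under the Blind protocol only if its top adjusted score is at least every other nominee's review. By Lemma 3, given the true scores, this is at most $e$ times as likely as its own nominee having the highest review. Thus $V_{\rm Blind}\le2e/M+o(1)$. ∎

## 4 Best Paper Selection in Large Conferences

Wen et al. measure a protocol by the quality of its winners, normalized by that of the truly best papers. We study the ratio $\mathbb ER_W/\mathbb E\max_pR_p$ as the conference grows.

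### 4.1 A Phase Transition

**Theorem 8.** Let the true scores be i.i.d. $\mathcal N(0,1)$ and the noise i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed. Put $\rho=(1+\sigma^2)^{-1/2}$. Consider any sequence of networks with $r=N^{o(1)}$ and $\log n/\log N\to\alpha$. Then
$$\sup\frac{\mathbb ER_W}{\mathbb E\max_pR_p}\longrightarrow\max\{\rho,\sqrt\alpha\},$$
whether the supremum is over ranking rules or over coauthor-proof mechanisms. The limit is attained by selecting the highest review if $\alpha\le\rho^2$, and by letting the most prolific author choose among her papers if $\alpha\ge\rho^2$.

*Proof.* Let $\ell=\sqrt{2\ln N}$, so that $\mathbb E\max_pR_p\sim\ell$. Selecting the highest review gives expected quality $\rho^2\,\mathbb E\max_py_p\sim\rho\ell$. The best of $n$ papers has expected quality $(\sqrt\alpha+o(1))\ell$. Both procedures belong to both classes.

For the upper bound, fix $t>s>\max\{\rho,\sqrt\alpha\}$. Apply (10) with $v(R)=\mathbf 1\{R\ge t\ell\}$ and $z=s\ell/\rho^2$. For large $N$, its three terms are bounded as follows.

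- We have $\mathbb P(R\ge t\ell)\le N^{-t^2}<\theta_*$, so $v(\theta_*)=0$.
- We have $Nw(z)\le N\,\mathbb P(y\ge z)\le N^{1-s^2/\rho^2}$.
- Given $y=z$, the true score is $\mathcal N(s\ell,1-\rho^2)$. The event $u\le1/n$ contains the event $R\ge s\ell$, which has conditional probability $1/2$. Thus $m_{1/n}(z)\le2N^{-(t-s)^2}$.

So $V$ is polynomially small in $N$. By Theorems 4 and 5, so is $\mathbb P(R_W\ge t\ell)$, uniformly over both classes. Since $\mathbb E\max_pR_p^2=O(\log N)$, the Cauchy–Schwarz inequality gives $\mathbb ER_W\le t\ell+o(1)$. Finally, let $t$ decrease to $\max\{\rho,\sqrt\alpha\}$. ∎

### 4.2 The Simulation Model of Wen et al.

The standard quality model of [1] does not satisfy Assumption 1. Authors have i.i.d. abilities $a_j\sim\mathcal N(5,2)$, and
$$R_p=\max_{j:\,p\in I_j}a_j+\xi_p,\qquad \xi_p\sim\mathcal N(0,1),\qquad\epsilon_p\sim\mathcal N(0,\sigma^2),$$
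with all the $a_j$, $\xi_p$ and $\epsilon_p$ independent.

In this model we analyze the two main protocols of [1] directly. The second, *Informed, Max*, sorts eligible papers by their worst rank among their authors, and then by adjusted score.

**Theorem 9.** In this model, fix $\sigma$ and the number $F$ of awards, and take any sequence of networks with $rn=N^{o(1)}$. With probability tending to one, for every quota, both the Blind and the Informed, Max protocols select exactly the $F$ papers with the highest raw reviews.

*Proof.* Center the abilities. Put $s^2=3+\sigma^2$ and $z=\sqrt{2(s^2-1/4)\ln N}$. For neighbors $p,q$ with respective authors $i,j$, let
$$X=a_i+\xi_p+\epsilon_p,\qquad Y=a_j+\xi_q-a_i-\xi_p.$$
The variance of $X+Y/2$ is $s^2-1/2$ if $i=j$, and $s^2-3/2$ otherwise. Hence
$$\mathbb P(X\ge z,\ Y\ge0)\le N^{-(s^2-1/4)/(s^2-1/2)}.$$
There are at most $r^3nN=N^{1+o(1)}$ choices of $(p,q,i,j)$. So, with probability tending to one, every paper whose review is at least $z$ is strictly better than all its neighbors.

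There is a set of at least $N/(rn)$ papers with pairwise disjoint author sets. Their reviews are independent, and each reaches $z$ with probability at least $N^{-1+1/(4s^2)-o(1)}$. With probability tending to one, at least $F$ reviews reach $z$.

On these two events, every paper with review at least $z$ is ranked first by all its authors and is the only such paper in its block. It keeps its raw score, while all remaining adjusted scores are below $z$. Both protocols therefore select the $F$ highest reviews. ∎

## 5 Conclusions

With i.i.d. qualities, log-concave noise and bounded team sizes, the worst-case gain of a ranking rule over the best nomination mechanism has order $\log N$. For coauthor-proof mechanisms it has order $\log N/\log\log N$, even when they ask for exact scores. The Blind protocol has the same guarantees on balanced networks, but it can lose a further factor of order $\kappa$ when productivity is uneven.

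### 5.1 Contributions in Relation to Prior Work

Wen et al. [1] introduced the problem and the protocols studied here, and assessed selection quality by simulation. Theorem 6 gives their Blind protocol an approximation guarantee. Theorems 4 and 7 determine, under our assumptions, how much a better Informed protocol could gain.

Earlier optimality results for the Isotonic Mechanism concern which information can be elicited by projection mechanisms [2], or the error in estimating all scores [3]. The closest result on networks is due to Guo et al. [4]. They show that truthful mechanisms within a class of isotonic regressions reduce to partitions, and they prove approximation guarantees for the greedy partition. They do not rule out better mechanisms outside that class. Theorems 4 and 5 restrict neither the form of the rule nor its use of comparisons across blocks.

Bloch, Dutta and Dziubiński [5] study the selection of a winner with external referees and binary types. Niemeyer and Preusser [6] study allocation when agents know about one another. Kleinberg and Kleinberg [7] show that a single proposal and a threshold are approximately optimal in delegated search, where the proposal is evaluated without noise.

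Several of our tools are borrowed. The thinning of bars in Lemma 1 comes from prophet inequalities and posted prices [8, 9]. Lemma 3 combines the maximal-function comparison of Blackwell and Dubins [12] with Grünbaum's inequality. The cluster-size and maximum-load estimates are standard arguments from percolation and from balls in bins.

### 5.2 Limitations and Future Directions

**Correlated qualities.** The bounds for arbitrary rules need Assumption 1. With author effects, one paper's review is evidence about another, and Theorem 9 covers only two specific protocols.

**Finite conferences.** Multiplicative bounds are informative for selective objectives, such as the chance of an outstanding winner. They say little about a mean score on a scale from 1 to 10. Theorems 8 and 9 are asymptotic, and they do not contradict the gains that [1] reports for several thousand papers.

**Team size and multiple awards.** We have not optimized the powers of $r$. Theorem 4 also bounds the average value of $F$ winners, since choosing one of them at random is a ranking rule. Sharp bounds in terms of $F$ remain open.
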